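# Regret-Preserving Encoders for Latent Energy-Score Training: Nearly Tight Dimension Bounds on Finite State Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic surrogates for partial differential equations (PDEs) can be trained cheaply by minimizing the Energy Score (ES) in a latent space. Such training is reliable when the latent regret, or excess expected score, controls the physical regret. We ask how many latent dimensions this requires. For a set $K$ of $n$ states with aspect ratio $\Delta$, and an ES exponent $\beta\in(0,2)$, the answer is governed by a packing quantity $\tau(K)$. For $\beta=1$, it is essentially a normalized spanning-tree length. Up to powers of $\log(n\Delta)$, we prove three results. (i) A linear encoder with $\tau/\varepsilon^2$ coordinates preserves regret within a factor $1\pm\varepsilon$, simultaneously for all pairs of distributions on $K$. With $d\gtrsim\log n$ coordinates, physical regret is at most $1+\tau/d$ times latent regret. (ii) Every $K$ has a near-isometric copy on which no nonexpansive encoder, linear or not, improves on the order $1+\tau/d$. (iii) For a Burgers shock on $N$ cells, with the same $\beta$ in both spaces, preserving regret within a constant factor takes $N^{\beta/2}$ dimensions, whereas preserving distances takes $O(\log N)$.

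## 1 Introduction

Neural surrogates for time-dependent PDEs increasingly issue probabilistic forecasts [Wu et al., 2024], and the ES is a natural training objective because it is strictly proper and needs only samples [Gneiting and Raftery, 2007, Bülte et al., 2025]. To avoid decoding these samples, Regueiro-Espino et al. [2025] proposed to minimize the ES in latent space while regularizing the decoder towards a scaled isometry. For bi-Lipschitz decoders, they bound the physical score above and below by the latent score, up to terms involving the forecast dispersion and the reconstruction error.

These bounds concern the *value* of the score. Training can only reduce its *regret*, the excess over the score of the true law. When that law is not a point mass, the dispersion terms persist as the regret tends to zero. The bounds therefore leave open whether there is a small latent space in which better forecasts are also better in physical space.

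We answer this question for finite state sets, such as codebooks or nets of a solution manifold. The answer is tight up to logarithms in the worst case over near-isometric copies of any given set. It differs sharply from the answer for distances, where $O(\log n)$ dimensions always suffice [Johnson and Lindenstrauss, 1984]. For example, $n$ states can be almost isometric to a planar grid and still need about $\sqrt n$ latent dimensions at $\beta=1$, whichever encoder is used.

ES regret is a squared kernel distance between distributions, so the closest earlier work is on kernel sketching. Relative-error embeddings are known for pairs of *points* [Chen and Phillips, 2017, Cheng et al., 2022, Dutta and Dutta, 2026]. For Gaussian kernels, Phillips and Tai [2020] treat a fixed pair of empirical distributions, with a small additive error. Spectral approximations [Avron et al., 2017, Ahle et al., 2020] cover all distributions at once, but need a ridge term to compress. Indeed, a feature map whose Euclidean inner products reproduce all regrets up to relative error must have rank $n-1$. Here the nonlinear score is evaluated again after encoding. This allows purely relative error in dimension far below $n$.

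**Contributions.**

- We prove a regret transfer bound for Gaussian linear encoders. It holds uniformly over all distributions on a finite set, has no additive error, and does not depend on the physical dimension (Theorem 1).
- We show that its trade-off between dimension and transfer constant is optimal up to logarithms, among all encoders, on a near-isometric copy of every finite set (Theorem 2).
- We determine, up to logarithms, the dimension needed to preserve regret for a single Burgers shock when both spaces use the same exponent (Theorem 4).

## 2 Background

**Problem** Let $K\subset\mathbb R^D$ be a set of $n\ge2$ states, with the Euclidean norm $|\cdot|$. Write $\operatorname{sep}S$ for the least distance between distinct points of $S$, and put
$$\Delta=\frac{\operatorname{diam}K}{\operatorname{sep}K},\qquad \Lambda=1+\log(n\Delta).$$
Fix $\beta\in(0,2)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta$ and may change between occurrences.

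**Encode–process–decode framework** An encoder is any injective map $e:K\to\mathbb R^d$, and we write $e(P)$ for the image of a measure $P$. A latent forecast supported on $e(K)$ is decoded by $e^{-1}$. Corollary 3 handles other forecasts and states outside $K$.

**Scoring-rule minimization** With $X,X'$ independent draws from $P$, the ES is
$$ES^\beta(P,x)=\mathbb E|X-x|^\beta-\tfrac12\mathbb E|X-X'|^\beta .$$
Its regret under a true law $Q$ is
$$\mathbb E_{x\sim Q}\big[ES^\beta(P,x)-ES^\beta(Q,x)\big]=\mathcal E(P-Q),\qquad \mathcal E(\mu):=-\tfrac12\iint|x-y|^\beta\,d\mu(x)\,d\mu(y).$$
The quadratic form $\mathcal E$ is positive definite on signed measures of total mass zero with finite $\beta$-th moment [Gneiting and Raftery, 2007]. We write
$$\mathrm{Reg}_X=\mathcal E(P-Q),\qquad \mathrm{Reg}_Z=\mathcal E\big(e(P)-e(Q)\big).$$

## 3 Methodology

We define two measures of transfer and one geometric quantity, and then relate them.

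**Latent scoring** With suprema over distinct laws $P,Q$ on $K$, set
$$\kappa(e)=\operatorname{Lip}(e)^\beta\,\sup\frac{\mathrm{Reg}_X}{\mathrm{Reg}_Z},\qquad \rho(e)=\sup\frac{\mathrm{Reg}_Z}{\mathrm{Reg}_X}\cdot\sup\frac{\mathrm{Reg}_X}{\mathrm{Reg}_Z}.\tag{1}$$
Both are invariant under rescaling of $e$. Testing on point masses gives $1\le\kappa(e)\le\rho(e)$.

The *transfer constant* $\kappa$ is the best constant in $\mathrm{Reg}_X\le\kappa\,\mathrm{Reg}_Z$ once $e$ is scaled to have Lipschitz constant one. The *ranking distortion* $\rho$ matters for misspecified models: in any class of forecasts on $K$, a latent minimizer has at most $\rho$ times the best physical regret. This factor is attained. Take $Q$ uniform and perturb it in the two extremal directions of (1), by small amounts that make the expected latent scores equal.

**Geometry diagnostics** Define
$$\tau=\tau(K)=\max_{S\subseteq K,\ |S|\ge2}\ |S|\left(\frac{\operatorname{sep}S}{\operatorname{diam}S}\right)^{2-\beta}.\tag{2}$$
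Then $2\le\tau\le n$, and a map of bi-Lipschitz distortion at most $2$ changes $\tau$ by at most a factor $4$. For $\beta=1$, if $\mathrm{MST}(S)$ is the length of a minimum spanning tree, then
$$\frac\tau2\le\max_S\frac{\mathrm{MST}(S)}{\operatorname{diam}S}\le\tau\log n .$$
The first inequality holds because each edge has length at least $\operatorname{sep}S$. For the second, list $S$ in farthest-point order. By (2), the $j$-th point lies within $\tau\operatorname{diam}(S)/j$ of an earlier one.

**Transfer bounds on latent regret** The upper bound is attained by an encoder that needs no training.

**Theorem 1** (Uniform regret transfer)**.** *Let $C\log n\le d\le n$ and $\varepsilon\in(0,\frac12]$. Let $e(x)=Ax$, where $A$ is a $d\times D$ matrix with independent $N(0,1/d)$ entries. With probability at least $9/10$, the map $e$ changes distances in $K$ by at most a factor $2$, and all laws $P,Q$ on $K$ satisfy*
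$$|\mathrm{Reg}_Z-\mathrm{Reg}_X|\le\varepsilon\,\mathrm{Reg}_X+\frac{C\,\tau\Lambda^7}{\varepsilon\,d}\,\mathrm{Reg}_Z.\tag{3}$$

The proof is in Appendix A. Larger $d$ need not be considered, since $K$ embeds isometrically in $\mathbb R^{n-1}$. If $d\ge C\tau\Lambda^7/\varepsilon^2$, then (3) gives $\rho(e)\le\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^2$. For every $d$ in the stated range, taking $\varepsilon=\frac12$ gives
$$\kappa(e)\le C\left(1+\frac{\tau\Lambda^7}{d}\right).\tag{4}$$

**Optimality among all encoders** A learned nonlinear encoder cannot improve (4) in general, apart from the logarithms.

**Theorem 2** (Lower bound for every geometry)**.** *For every such $K$ and every $\eta\in(0,1]$, there is a map $g:\mathbb R^D\to\mathbb R^{D+n}$ of the form $g(z)=(z,F(z))$, with*
$$|z-z'|\le|g(z)-g(z')|\le(1+\eta)|z-z'|,$$
*such that for every $d\ge1$, every encoder $e:g(K)\to\mathbb R^d$ satisfies*
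$$\kappa(e)\ge\frac{c\,\eta\,\tau}{d\,\Lambda^2}.\tag{5}$$
*The same holds, with $g$ and $c$ depending also on $\gamma$, if the latent score uses any other exponent $\gamma\in(0,2)$. In that case $\operatorname{Lip}(e)^\beta$ in (1) is replaced by $\max_{x\ne y}|e(x)-e(y)|^\gamma/|x-y|^\beta$.*

The proof is in Appendix B. For fixed $\eta$ and all $d\ge C\log n$, the best transfer constant on $g(K)$ is therefore $1+\tau/d$, up to powers of $\Lambda$. A different decoding rule cannot help. Any rule that turns zero latent regret into zero physical regret must send $e(P)$ to $P$.

**Algorithmic framework: two steps** *Step 1: Encoding.* Choose a codebook $K$ with nearest-point map $\pi$, and put $r(x)=|x-\pi(x)|$. Take $e$ from Theorem 1, scale it so that $\operatorname{Lip}(e)=1$, and encode by $e\circ\pi$.

*Step 2: Latent training.* Train any latent forecast $P$ with the ES. At prediction time, return the law $\bar P$ on $K$ that minimizes $\mathcal E(P-e(\bar P))$. This is a convex quadratic program, and it is not solved during training.

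**Corollary 3** (Arbitrary latent forecasts)**.** *If $\operatorname{Lip}(e)=1$, then all laws $P$ on $\mathbb R^d$ and $Q$ on $\mathbb R^D$ with finite $\beta$-th moments satisfy*
$$\mathcal E(\bar P-Q)\le2\kappa(e)\,\mathcal E\big(P-e(\pi(Q))\big)+2\,\mathbb E_{x\sim Q}\,r(x)^\beta .$$

*Proof.* The norm $\sqrt{\mathcal E}$ comes from an inner product. Projecting $P$ onto the convex set of laws on $e(K)$ therefore cannot increase its distance to $e(\pi(Q))$. Hence $\mathcal E(\bar P-\pi(Q))\le\kappa(e)\,\mathcal E(P-e(\pi(Q)))$. Convexity gives $\mathcal E(\pi(Q)-Q)\le\mathbb E\,r(x)^\beta$. Conclude by the triangle inequality. □

This bound has no dispersion term. Since the encoder is fixed, it can be averaged over forecasting contexts.

## 4 Examples

We evaluate the bounds analytically on three families of states.

**Rectifiable trajectories** Suppose $K$ lies on a curve whose arc length between any two points is at most $b$ times their distance. Then $(|S|-1)\operatorname{sep}S\le b\operatorname{diam}S$, so $\tau\le2b$ when $\beta\le1$. Thus $O(b\Lambda^7)$ dimensions give $\rho\le2$, however large the linear span of the curve is.

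**Parametric families** Let $K$ be a regular cubic grid of $n$ points in $[0,1]^m$, with $m\ge2$ fixed. Volume comparison bounds $|S|$ by a multiple of $(\operatorname{diam}S/\operatorname{sep}S)^m$, and the whole grid attains this order. Hence
$$\tau\asymp n^{1-(2-\beta)/m}.$$
The set $g(K)$ of Theorem 2 has an $m$-dimensional autoencoder with zero reconstruction error and distortion $1+\eta$. Nevertheless, for fixed $\eta$, every encoder with bounded transfer constant needs at least a constant times $n^{1-(2-\beta)/m}/\log^2n$ dimensions.

**Burgers Equation** An obstruction also occurs without any perturbation. The entropy solution of
$$\partial_tu+\partial_x(u^2/2)=0,\qquad u(0,x)=\mathbf 1_{\{x<0\}},$$
is $\mathbf 1_{\{x<t/2\}}$. Its snapshots on a mesh of $N\ge2$ cells form the set
$$K_N=\{u_j=\mathbf 1_{[0,j/N]}:0\le j\le N\}\subset L^2(0,1),\qquad |u_i-u_j|=\sqrt{|i-j|/N}.$$
A subset whose indices have least gap $a$ and span $b$ has at most $2b/a$ points. It follows that $N^{\beta/2}\le\tau(K_N)\le2N^{\beta/2}$.

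**Theorem 4** (Latent dimension of a shock)**.** *Use the exponent $\beta$ in both spaces. Every encoder $e:K_N\to\mathbb R^d$, with metric distortion $\chi=\operatorname{Lip}(e)\operatorname{Lip}(e^{-1})$, satisfies*
$$d\,\rho(e)^{2/\beta}\ \ge\ d\,\rho(e)\,\chi^{2-\beta}\ \ge\ cN^{\beta/2}.$$
*Consequently, the least dimension admitting $\rho(e)\le2$ lies between $cN^{\beta/2}$ and $CN^{\beta/2}\log^7N$.*

The proof is in Appendix B. At $\beta=1$, every near-isometric encoder of dimension $O(\log N)$ has ranking distortion at least of order $\sqrt N/\log N$. The common exponent matters here, unlike in Theorem 2: with latent exponent $\beta/2$, the shock position is an exact one-dimensional code.

## 5 Conclusion

On finite state sets, and in the worst case over near-isometric copies, latent ES training needs about $\tau(K)$ dimensions for a bounded transfer constant. Below this dimension, and down to order $\log n$, the best constant grows like $\tau/d$ up to logarithms. Random linear encoders attain this rate. This is consistent with the value bounds of Regueiro-Espino et al. [2025], which do not resolve small regrets.

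The results concern expected scores. We have not optimized the logarithms or shown that the dependence on $\varepsilon$ is sharp. Also, $\tau$ is not a lower bound for each individual set, since a flat grid is its own exact code. Characterizing the optimal dimension of an individual set remains open.

## A Transferability of regret under random encoders

We expand $|Au|^\beta$ around $A^\top A=I$. A multiscale decomposition controls the remainder, and matrix concentration controls the linear term. Lemma 5 is a smoothed relative of dyadic transport bounds [Weed and Bach, 2019]. Lemma 6 is an almost-diagonal estimate in the spirit of Frazier and Jawerth [1990].

Following Schoenberg [1938], let $d\nu=c_\beta t^{-1-\beta}dt$ on $(0,\infty)$, normalized so that the first identity below holds for $a>0$. The other two follow by differentiation:
$$\int(1-e^{-at^2/2})\,d\nu=\tfrac12a^{\frac\beta2},\quad\int t^2e^{-at^2/2}d\nu=\tfrac\beta2a^{\frac\beta2-1},\quad\int t^4e^{-at^2/2}d\nu=\tfrac{\beta(2-\beta)}2a^{\frac\beta2-2}.\tag{6}$$
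In particular, every finitely supported $\mu$ of mass zero satisfies
$$\mathcal E(\mu)=\int\Big(\iint e^{-t^2|x-y|^2/2}\,d\mu(x)\,d\mu(y)\Big)d\nu(t).\tag{7}$$

Scale $K$ to have diameter one. Let $V$ be the space of signed measures on $K$ of mass zero. For $\omega=(x,x')\in K^2$, let $\sigma_\omega=\delta_x-\delta_{x'}$. Put
$$T=\tau\Lambda^5,\qquad J=\lceil\log_2\Delta\rceil+4,\qquad r_j=2^{-j}\quad(0\le j\le J).$$
In Lemmas 5–7, fix $k\le C\Lambda$ and a map $A_1:K\to\mathbb R^k$ that changes distances by at most a factor $2$. Write $\mathcal E_1(\mu)=\mathcal E(A_1(\mu))$.

**Lemma 5.** *There are nonnegative measures $m_0,\dots,m_J$ on $K^2$, depending only on $K$ and $A_1$, with the following properties.*

*(a) $|x-x'|\le40r_j$ on the support of $m_j$.*

*(b) For $z\in K$ and $R\ge r_j$, we have $m_j\{(x,x'):|x-z|\le R\}\le C\tau\Lambda^3(R/r_j)^{2-\beta}$.*

*(c) Every $\mu\in V$ can be written as $\mu=\sum_j\int w_j(\omega)\,\sigma_\omega\,dm_j(\omega)$, with*
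$$\sum_jr_j^\beta\|w_j\|_{L^2(m_j)}^2\le C\mathcal E_1(\mu).$$

*Proof.* Identify $K$ with its image in $\mathbb R^k$. It suffices to prove (a) with constant $20$, and (b), in this metric.

Let $\psi(y)=(1-|y|)_+$ and let $v_k$ be the volume of the unit ball. Then $I_k:=\int\psi=v_k/(k+1)$ and $\|\partial_1\psi\|_2^2=v_k/k$. Since $0\le\psi\le1$, the function defined by
$$\zeta(|u|)=I_k^{-1}\|\psi(\cdot-u)-\psi\|_2^2$$
satisfies $\zeta(t)\le2\min(1,t^2)$. For $\mu\in V$, put
$$W_s(y)=\int\psi\Big(\frac{y-x}s\Big)d\mu(x),\qquad d\ell_s=\frac{dy}{I_ks^k}.$$
As $\mu$ has mass zero, $\int W_s^2\,d\ell_s=-\frac12\iint\zeta(|x-x'|/s)\,d\mu\,d\mu$. By scaling,
$$\int_0^\infty s^{\beta-1}\int W_s^2\,d\ell_s\,ds=\mathcal E_1(\mu)\int_0^\infty s^{\beta-1}\zeta(1/s)\,ds\le C\mathcal E_1(\mu).\tag{8}$$

Fix $\vartheta\in[1,2]$ and put $s_j=\vartheta r_j$. Let $U_0,\dots,U_J$ be independent, where $U_j$ has law $\psi(y/s_j)\,d\ell_{s_j}(y)$. Put $S_j=U_j+\dots+U_J$ and $S_{J+1}=0$. Let $\pi:\mathbb R^k\to K$ be a Borel nearest-point map, and fix $x_0\in K$. Define the random pairs
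$$\omega_0(y)=\big(\pi(y+S_1),x_0\big),\qquad \omega_j(y)=\big(\pi(y+S_{j+1}),\,\pi(y+S_{j+1}+U_{j-1})\big)\quad(j\ge1).$$
We have $|U_J|\le1/(8\Delta)$, and $K$ is $1/(2\Delta)$-separated. Thus $\pi(x+U_J)=x$ for $x\in K$, and telescoping gives
$$\delta_x-\delta_{x_0}=\sum_j\sigma_{\omega_j(x+U_j)}.$$
The map $\omega_j$ is independent of $U_j$. Taking expectations and integrating against $\mu$ yields
$$\mu=\sum_j\mathbb E\int_{Y_j}W_{s_j}(y)\,\sigma_{\omega_j(y)}\,d\ell_{s_j}(y),\qquad Y_j=\{y:\operatorname{dist}(y,K)\le s_j\}.$$
Average this identity over $\vartheta$, uniform on $[1,2]$. Let $m_j$ be the image under $\omega_j$ of the resulting finite measure on triples $(\vartheta,U,y)$. Let $w_j(\omega)$ be the average of $W_{s_j}(y)$ over the preimage of $\omega$. By Jensen's inequality,
$$\sum_jr_j^\beta\|w_j\|^2\le\int_1^2\sum_js_j^\beta\int W_{s_j}^2\,d\ell_{s_j}\,d\vartheta.$$
This is at most twice the left side of (8), which proves (c).

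Since $|S_{j+1}|\le s_j$, the first point of $\omega_j(y)$ lies within $3s_j$ of $y\in Y_j$. For $j\ge1$ we have $|U_{j-1}|\le2s_j$, so the second point lies within $7s_j$ of $y$. This proves (a), the case $j=0$ being trivial.

For (b), suppose the first point lies within $R\ge r_j$ of $z$. Then $y$ lies within $s_j$ of $K\cap B(z,9R)$. By (2), a maximal $(s_j/k)$-separated subset of this set has at most $C\tau(kR/r_j)^{2-\beta}$ points. The balls of radius $s_j(1+1/k)$ around these points cover all such $y$. Each ball has $\ell_{s_j}$-measure $(k+1)(1+1/k)^k\le3(k+1)$, and (b) follows. □

**Definition A.1.** A *chord* is a difference of two points of $K$. A vector is *admissible* if it equals $u_0+\theta_1u_1+\theta_2u_2$, where $u_0\ne0$, $u_1$ and $u_2$ are chords, $|u_1|,|u_2|\le|u_0|/4$, and $\theta_1,\theta_2\in[0,1]$.

An even function $h$ with $h(0)=0$ is *$M$-regular* if it is $C^2$ near every admissible $u$ and satisfies, for all such $u$ and all chords $v,w$,
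$$|h(u)|\le M|u|^\beta,\qquad|\partial_vh(u)|\le M|v||u|^{\beta-1},\qquad|\partial_v\partial_wh(u)|\le M|v||w||u|^{\beta-2}.$$
We write $h(\mu,\mu')=\iint h(x-y)\,d\mu(x)\,d\mu'(y)$. Let $G(\omega,\omega')$ be the supremum of $|h(\sigma_\omega,\sigma_{\omega'})|$ over all $1$-regular $h$.

**Lemma 6.** *For all $i,j$ and all functions $f,f'$ on $K^2$,*
$$\iint G(\omega,\omega')\,|f(\omega)f'(\omega')|\,dm_i(\omega)\,dm_j(\omega')\le C\tau\Lambda^4(r_ir_j)^{\beta/2}\|f\|_{L^2(m_i)}\|f'\|_{L^2(m_j)}.\tag{9}$$
*Consequently, for every $M$-regular $h$ and all $\mu,\mu'\in V$,*
$$|h(\mu,\mu')|\le CMT\sqrt{\mathcal E_1(\mu)\,\mathcal E_1(\mu')}.\tag{10}$$

*Proof.* Every $1$-regular $h$ satisfies, for $x,x',y\in K$,
$$|h(x-y)-h(x'-y)|\le Cs\,(s+|x-y|)^{\beta-1}\qquad\text{if }|x-x'|\le s.\tag{11}$$
Indeed, the right side increases with $s$, so we may take $s=|x-x'|>0$. If $s\le|x-y|/4$, integrate the first derivative. Otherwise, bound the two terms separately.

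Since $G$ is symmetric, assume $s:=r_i\le t:=r_j$. Write $\omega=(x,x')$, $\omega'=(y,y')$ and $T_0=\tau\Lambda^3$. Split the integral in (9) into the near region $|x-y|\le160t$ and $O(\Lambda)$ dyadic regions $R<|x-y|\le2R$ with $R\ge160t$. By Cauchy–Schwarz, a region $\mathcal A$ contributes at most $\sqrt{ab}\,\|f\|\|f'\|$, where
$$a=\sup_\omega m_j\{\omega':(\omega,\omega')\in\mathcal A\},\qquad b=\sup_{\omega'}\int\mathbf 1_{\mathcal A}\,G^2\,dm_i(\omega).$$
The suprema are over the supports of $m_i$ and $m_j$, respectively.

On a dyadic region, Lemma 5(a) lets us integrate the second derivative bound. This gives $G\le CstR^{\beta-2}$. By Lemma 5(b),
$$ab\le C\,T_0(R/t)^{2-\beta}\cdot T_0(R/s)^{2-\beta}(st)^2R^{2\beta-4}=CT_0^2(st)^\beta.$$

On the near region, $a\le CT_0$, and (11) gives
$$G\le Cs\big[(s+|x-y|)^{\beta-1}+(s+|x-y'|)^{\beta-1}\big].$$
Summing over dyadic shells around $y$ and around $y'$,
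$$b\le C\sum_{\substack{R\text{ dyadic}\\ s\le R\le Ct}}T_0(R/s)^{2-\beta}s^2R^{2\beta-2}\le CT_0(st)^\beta.$$
Thus $\sqrt{ab}\le CT_0(st)^{\beta/2}$ on every region, which proves (9).

For (10), expand both measures by Lemma 5(c) and apply (9). Then use $\sum_jr_j^{\beta/2}\|w_j\|\le C\sqrt{\Lambda\,\mathcal E_1(\mu)}$. □

For a symmetric matrix $B$, let $h_B(u)=|u|^{\beta-2}\langle u,Bu\rangle$, with $h_B(0)=0$. In terms of the Frobenius inner product, $h_B(\sigma,\mu)=\langle B,\mathsf S(\sigma,\mu)\rangle_F$, where
$$\mathsf S(\sigma,\mu)=\iint_{x\ne y}|x-y|^{\beta-2}(x-y)(x-y)^\top d\sigma(x)\,d\mu(y).$$
The next lemma bounds the variance of the linear term by $T$. A direct use of (10) would give $T^2$.

**Lemma 7.** *For every $\mu\in V$,*
$$\sum_jr_j^{-\beta}\int\|\mathsf S(\sigma_\omega,\mu)\|_F^2\,dm_j(\omega)\le CT\,\mathcal E(\mu).$$

*Proof.* Let $\xi\sim N(0,I_D)$, and work in the complex $L^2$ space of $\nu\otimes\operatorname{Law}(\xi)$. Put $\hat\mu(t,\xi)=\int e^{\mathrm it\langle\xi,x\rangle}d\mu(x)$, so that $\|\hat\mu\|^2=\mathcal E(\mu)$ by (7).

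Let $H_B(\xi)=\langle\xi,B\xi\rangle-\operatorname{tr}B$. Every polynomial $p$ satisfies $\mathbb E[p(\xi)e^{\mathrm i\langle\xi,u\rangle}]=e^{-|u|^2/2}\,\mathbb Ep(\xi+\mathrm iu)$. Hence
$$\begin{aligned}\mathbb E\big[H_Be^{\mathrm i\langle\xi,u\rangle}\big]&=-e^{-|u|^2/2}\langle u,Bu\rangle,\\ \mathbb E\big[H_BH_{B'}e^{\mathrm i\langle\xi,u\rangle}\big]&=e^{-|u|^2/2}\big[2\langle B,B'\rangle_F-4\langle Bu,B'u\rangle+\langle u,Bu\rangle\langle u,B'u\rangle\big].\end{aligned}$$
Measures in $V$ annihilate constants. So (6) gives, for $\sigma,\sigma'\in V$,
$$\langle H_B\hat\sigma,\hat\mu\rangle=-\tfrac\beta2h_B(\sigma,\mu),\qquad\langle H_B\hat\sigma,H_{B'}\hat\sigma'\rangle=h_{B,B'}(\sigma,\sigma'),$$
where
$$h_{B,B'}(u)=-\langle B,B'\rangle_F|u|^\beta-2\beta\langle Bu,B'u\rangle|u|^{\beta-2}+\tfrac{\beta(2-\beta)}2\langle u,Bu\rangle\langle u,B'u\rangle|u|^{\beta-4}.$$
By the product rule, $h_{B,B'}$ is $C\|B\|_F\|B'\|_F$-regular.

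Fix $j$, and put $B_\omega=\mathsf S(\sigma_\omega,\mu)$ and $\Theta=\int\|B_\omega\|_F^2\,dm_j$. Then
$$\Theta=\int h_{B_\omega}(\sigma_\omega,\mu)\,dm_j\le\frac2\beta\Big\|\int H_{B_\omega}\hat\sigma_\omega\,dm_j\Big\|\sqrt{\mathcal E(\mu)}.$$
By (9), the square of the norm on the right is at most
$$C\iint G(\omega,\omega')\|B_\omega\|_F\|B_{\omega'}\|_F\,dm_j\,dm_j\le C\tau\Lambda^4r_j^\beta\,\Theta.$$
Therefore $\Theta\le C\tau\Lambda^4r_j^\beta\mathcal E(\mu)$. Sum over $j$. □

We use the following inequality [Tropp, 2016, Theorem I]. If $Z_i$ are independent centered symmetric matrices of size at most $n$, then
$$\mathbb E\Big\|\sum_iZ_i\Big\|\le C\sqrt{\log n}\,\Big\|\sum_i\mathbb EZ_i^2\Big\|^{1/2}+C\log n\,\Big(\mathbb E\max_i\|Z_i\|^2\Big)^{1/2}.\tag{12}$$

*Proof (Uniform regret transfer).* Let $a_1,\dots,a_d$ be the rows of $\sqrt d\,A$. Put $B_i=a_ia_i^\top-I$ and $B=A^\top A-I=\frac1d\sum_iB_i$. For a symmetric matrix $M$, let $\|M\|_K$ be the maximum of $|\langle v,Mw\rangle|/(|v||w|)$ over nonzero chords $v,w$.

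For unit vectors $v,w$, the variable $\langle v,B_iw\rangle$ is centered and subexponential with an absolute constant. There are at most $n^4$ pairs of chords, and $d\le n$. Bernstein's inequality and union bounds give, for $\log n\le l\le d$,
$$\Pr\Big(\Big\|\frac1l\sum_{i\le l}B_i\Big\|_K>C_0\sqrt{\frac{\log n}l}\Big)\le\frac1{100},\qquad\mathbb E\max_{i\le d}\|B_i\|_K^2\le C\Lambda^2,\tag{13}$$
with an absolute constant $C_0\ge1$. Choose $k=\lceil(18C_0)^2\log n\rceil\le d$, and let $A_1$ have rows $a_i/\sqrt k$ for $i\le k$. With probability at least $0.98$,
$$\|A_1^\top A_1-I\|_K\le\tfrac1{18},\qquad\|B\|_K\le\alpha:=C_0\sqrt{\log n/d}\le\tfrac1{18}.\tag{14}$$
On this event, both $A$ and $A_1$ change distances by at most a factor $2$.

*Step 1: The remainder.* Put $q(u)=\langle u,Bu\rangle/|u|^2$. An admissible $u$ satisfies $|u_0|+|u_1|+|u_2|\le3|u|$. So, for chords $v,w$,
$$|q|\le9\|B\|_K,\qquad|\partial_vq|\le C\|B\|_K\frac{|v|}{|u|},\qquad|\partial_v\partial_wq|\le C\|B\|_K\frac{|v||w|}{|u|^2}.$$
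The same estimates hold for any symmetric matrix $M$, so $h_M$ is $C\|M\|_K$-regular. Now write
$$|Au|^\beta=|u|^\beta+\tfrac\beta2h_B(u)+|u|^\beta\varphi(q(u)),\qquad\varphi(q)=(1+q)^{\beta/2}-1-\tfrac\beta2q.$$
For $|q|\le\frac12$ we have $|\varphi|\le Cq^2$, $|\varphi'|\le C|q|$ and $|\varphi''|\le C$. Under (14), the last term is therefore $C\alpha^2$-regular.

Split $B=\frac kd(A_1^\top A_1-I)+B'$, where $B'=\frac1d\sum_{i>k}B_i$. Apply (10) to the remainder and to the first part of $B$. Under (14), all $\mu\in V$ satisfy
$$|\mathcal E(A(\mu))-\mathcal E(\mu)|\le|h_{B'}(\mu,\mu)|+\frac{CT\Lambda}d\,\mathcal E_1(\mu).\tag{15}$$

*Step 2: The linear term.* Condition on any $A_1$ satisfying the first bound in (14). This fixes the measures $m_j$ and leaves the law of the other rows unchanged. For $\lambda>0$, give $V$ the squared Hilbert norm $\mathcal N=\mathcal E+\lambda\mathcal E_1$. For $i>k$, let $Z_i$ be the self-adjoint operator on this space that represents $h_{B_i}$. These operators are independent and centered, and (10) gives
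$$\|Z_i\|\le CT\|B_i\|_K/\lambda.$$
We have $\|Z_i\mu\|=\sup\{h_{B_i}(\mu',\mu):\mathcal N(\mu')\le1\}$. Expanding $\mu'$ by Lemma 5(c) and applying Cauchy–Schwarz,
$$\|Z_i\mu\|^2\le\frac C\lambda\sum_jr_j^{-\beta}\int\langle B_i,\mathsf S(\sigma_\omega,\mu)\rangle_F^2\,dm_j.$$
For a fixed symmetric matrix $\mathsf S$, we have $\mathbb E\langle B_i,\mathsf S\rangle_F^2=2\|\mathsf S\|_F^2$. Lemma 7 thus gives $\|\mathbb EZ_i^2\|\le CT/\lambda$. By (12) and (13),
$$\mathbb E\Big\|\frac1d\sum_{i>k}Z_i\Big\|\le C\sqrt{\frac{T\Lambda}{\lambda d}}+C\frac{T\Lambda^2}{\lambda d}.$$
Take $\lambda=C_1T\Lambda^2/(\varepsilon^2d)$, with $C_1$ large enough that the right side is at most $\varepsilon/100$. By Markov's inequality, with conditional probability at least $0.99$, we have $|h_{B'}(\mu,\mu)|\le\varepsilon\mathcal N(\mu)$ for all $\mu$.

Combine this with (15). With probability at least $0.97$, both (14) and
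$$|\mathcal E(A(\mu))-\mathcal E(\mu)|\le\varepsilon\,\mathcal E(\mu)+\frac{C\tau\Lambda^7}{\varepsilon d}\,\mathcal E(A_1(\mu))\qquad\text{for all }\mu\in V\tag{16}$$
hold. Call such a matrix $A$ *good*.

*Step 3: Replacing $A_1$ by $A$.* Let $O$ be an independent uniformly random orthogonal $d\times d$ matrix. Then $OA$ has the law of $A$ and induces the same distances as $A$. By Fubini's theorem and Markov's inequality, with probability at least $0.94$ over $A$,
$$\Pr\nolimits_O(OA\text{ is good})\ge\tfrac12.$$
Fix such an $A$, and then any $\mu\in V$. By rotation invariance, $\mathbb E_O|(OA)_1u|^\beta=b|Au|^\beta$ for a constant $b$, and $b\le1$ by Jensen's inequality. Hence the nonnegative variable $\mathcal E((OA)_1(\mu))$ has mean at most $\mathcal E(A(\mu))$. It is therefore at most $3\mathcal E(A(\mu))$ with probability at least $2/3$.

Some $O$ has this property and also makes $OA$ good. Applying (16) to $OA$ proves (3) for $\mu=P-Q$, and (14) gives the distance bound. □

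## B Lower bounds for arbitrary encoders

Both lower bounds use the fact that the ES detects almost linear statistics, with a constant independent of the dimension.

**Lemma 8.** *For $R>0$, let $w_R(x)$ be the average of $e^{-t^2|x|^2/2}$ over $t\in[\frac1{4R},\frac1{2R}]$, and let $\Psi_R(x)=w_R(x)\,x$. Every finitely supported $\mu$ of mass zero satisfies*
$$\Big|\int\Psi_R\,d\mu\Big|^2\le CR^{2-\beta}\mathcal E(\mu).$$
*For $|x|,|y|\le R$, we have $\frac12\le w_R(x)\le1$ and $|\Psi_R(x)-\Psi_R(y)|\ge\frac12|x-y|$.*

*Proof.* Write $e^{-t^2|x-y|^2/2}=e^{-t^2|x|^2/2}e^{-t^2|y|^2/2}e^{t^2\langle x,y\rangle}$, and expand the last factor in a power series. Every term is a positive semidefinite kernel. Keeping only the linear term in (7) gives
$$\mathcal E(\mu)\ge\int t^2\Big|\int xe^{-t^2|x|^2/2}d\mu\Big|^2d\nu(t).$$
Restrict $t$ to the stated interval and apply Jensen's inequality.

On the ball we have $t|x|\le\frac12$, so $w_R\ge e^{-1/8}\ge\frac12$. The Jacobian of $xe^{-t^2|x|^2/2}$ is $e^{-t^2|x|^2/2}(I-t^2xx^\top)\succeq\frac12I$. Average over $t$ and integrate along the segment from $x$ to $y$. □

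The next proof places random statistics in the added coordinates, and shows that there are too few latent configurations to detect them all. Counting arguments of this kind appear in Larsen and Nelson [2017] for distances and in Vitushkin [1954] for superpositions of functions.

*Proof (Lower bound for every geometry).* We treat a general latent exponent $\gamma$, on which constants may depend. Since $\kappa(e)\ge1$, we may assume that $\tau$ exceeds a large constant.

*Step 1: Close pairs.* Let $S$ attain the maximum in (2). Rescale so that $\operatorname{sep}S=1$, and put $R=\operatorname{diam}S\in[1,\Delta]$. Then $|S|=\tau R^{2-\beta}$.

Choose a maximal family of disjoint pairs $(x_l,y_l)$ in $S$, $1\le l\le p$, with $|x_l-y_l|\le L:=2^{1/(2-\beta)}$. The unpaired points are $L$-separated, so by (2) there are at most $|S|/2$ of them. Hence
$$p\ge\tfrac14\tau R^{2-\beta}.\tag{17}$$
Translate so that $y_1=0$.

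*Step 2: The map.* Take independent uniform signs $s_{il}$ for $i\le n$ and $l\le p$. Put $\alpha_i=\sqrt{\eta/(2i\Lambda)}$, so that $\sum_i\alpha_i^2\le\eta/2$. Define
$$F(x_l)=(\alpha_is_{il})_{i\le n},\qquad F(y_l)=0.$$
The paired points are $1$-separated, so $F$ is $\sqrt{2\eta}$-Lipschitz on them. By Kirszbraun's theorem, it extends to $\mathbb R^D$ with the same constant. Then $g(z)=(z,F(z))$ has the required distance bounds.

The images of the paired points lie in the ball of radius $2R$. The numbers $w_l=w_{2R}(g(x_l))\in[\frac12,1]$ do not depend on the signs, because $|g(x_l)|$ does not. Put $v_i=(w_ls_{il})_{l\le p}$. These random vectors are independent. For $a\in\mathbb R^p$, let
$$\mu_a=\sum_la_l\big(\delta_{g(x_l)}-\delta_{g(y_l)}\big).$$
Keeping only the $i$-th added coordinate in Lemma 8 gives
$$\mathcal E(\mu_a)\ge cR^{\beta-2}\alpha_i^2\langle a,v_i\rangle^2.\tag{18}$$

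*Step 3: A short list of latent forms.* Scale an encoder $e$ so that $\max_{x\ne y}|e(x)-e(y)|^\gamma/|x-y|^\beta=1$, and translate it so that $e(g(y_1))=0$. The $2p$ paired points are then encoded in the ball of radius $(2R)^{\beta/\gamma}$ in $\mathbb R^d$. The latent energy of $e(\mu_a)$ is a quadratic form in $a$ whose diagonal entries are at most $(2L)^\beta$.

Round the encoded points to a fixed net of this ball of mesh $\exp(-C\Lambda)$. The net can be chosen with at most $\exp(C'd\Lambda)$ points. For $C$ large, rounding changes each entry of the form by at most $1/p$, and so changes the form by at most $1$ in operator norm. Add the identity to the rounded form.

We obtain a list $\mathcal G_d$ of at most $\exp(Cpd\Lambda)$ positive semidefinite $p\times p$ matrices, each of trace at most $bp$, where $b=(2L)^\beta+2$. The list does not depend on the signs. For every choice of signs, the latent form of every normalized encoder is dominated by a member of the list.

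For $\Gamma\in\mathcal G_d$, let $\Pi_\Gamma$ be the orthogonal projection onto the eigenspaces of $\Gamma$ with eigenvalues at most $2b$. Its rank is at least $p/2$.

*Step 4: Choosing the signs.* We have
$$\mathbb E|\Pi_\Gamma v_i|^2=\sum_lw_l^2(\Pi_\Gamma)_{ll}\ge p/8.$$
For a uniform sign vector $s$, the Hanson–Wright inequality [Rudelson and Vershynin, 2013] states that
$$\Pr\big(|\langle s,Ms\rangle-\operatorname{tr}M|\ge t\big)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$
Apply it to $M=\operatorname{diag}(w)\,\Pi_\Gamma\operatorname{diag}(w)$, for which $\|M\|\le1$ and $\|M\|_F^2\le p$. Since $p$ is large by (17), we get $\Pr(|\Pi_\Gamma v_i|^2\le p/16)\le\exp(-cp)$.

Put $N_d=\lceil C_2d\Lambda\rceil$. If $N_d>n$, then (5) follows from $\kappa\ge1$ and $\tau\le n$, so consider only $d$ with $N_d\le n$. The probability that some such $d$ and some $\Gamma\in\mathcal G_d$ have $|\Pi_\Gamma v_i|^2\le p/16$ for *every* $i\le N_d$ is at most
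$$\sum_{d\ge1}\exp\big(Cpd\Lambda-cpN_d\big).$$
This is less than one when $C_2$ is large. Fix signs outside this event.

*Step 5: Conclusion.* Given a normalized encoder into $\mathbb R^d$, choose a dominating $\Gamma\in\mathcal G_d$. There is an $i\le N_d$ for which $a=\Pi_\Gamma v_i$ satisfies $|a|^2>p/16$. The latent energy of $e(\mu_a)$ is at most $2b|a|^2$, while $\langle a,v_i\rangle=|a|^2$. The measure $\mu_a$ is a multiple of a difference of two laws on $g(K)$. Therefore (17) and (18) give
$$\kappa(e)\ge cR^{\beta-2}\alpha_i^2\,p\ge\frac{c\,\eta\,\tau}{N_d\Lambda}\ge\frac{c\,\eta\,\tau}{d\Lambda^2}.\qquad\square$$

*Proof (Latent dimension of a shock).* Scale $e$ so that $\operatorname{Lip}(e^{-1})=1$. Then $\operatorname{Lip}(e)=\chi$, and point masses give $\sup\mathrm{Reg}_X/\mathrm{Reg}_Z\ge1$. Writing $\rho=\rho(e)$, we obtain $\mathrm{Reg}_Z\le\rho\,\mathrm{Reg}_X$. In particular $\chi^\beta\le\rho$, which proves the first inequality.

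Let $\sigma_j=\delta_{u_j}-\delta_{u_{j-1}}$ for $1\le j\le N$. The Gram matrix of these measures under $\mathcal E$ has entries
$$\tfrac12N^{-\beta/2}\big(|l+1|^{\beta/2}-2|l|^{\beta/2}+|l-1|^{\beta/2}\big),\qquad l=i-j.$$
The diagonal entries equal $N^{-\beta/2}$. The other entries are nonpositive by concavity, and their sum over all integers $l\ne0$ telescopes to $-N^{-\beta/2}$. Every absolute row sum is thus at most $2N^{-\beta/2}$, and so
$$\mathcal E\Big(\sum_ja_j\sigma_j\Big)\le2N^{-\beta/2}|a|^2.$$

Translate so that $e(u_0)=0$. Then $e(K_N)$ lies in the ball of radius $\chi$. Let $M$ be the $d\times N$ matrix with columns $\Psi_\chi(e(u_j))-\Psi_\chi(e(u_{j-1}))$. Applying Lemma 8 in latent space gives
$$|Ma|^2\le C\chi^{2-\beta}\rho\,N^{-\beta/2}|a|^2.$$
By the same lemma, every column has squared norm at least $1/(4N)$. Since $M$ has rank at most $d$,
$$\tfrac14\le\|M\|_F^2\le d\,\|M\|^2\le C\,d\,\chi^{2-\beta}\rho\,N^{-\beta/2}.$$
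This proves the second inequality.

For the upper bound on the dimension, apply Theorem 1 with $\varepsilon=1/6$, $\tau\le2N^{\beta/2}$ and $\Lambda\le C\log N$. If the resulting dimension exceeds $N$, use an isometric embedding in $\mathbb R^N$ instead. □
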